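# Sharp Asymptotics for the Price of Impatience in a Dynamic Stochastic Knapsack Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $\rho T$ units of a divisible item and meets impatient buyers over $T$ periods. Each buyer privately knows a marginal value and a demanded quantity. We determine how much less the best dynamic mechanism earns than the best Bayesian auction that meets all buyers at once. We assume i.i.d. periods, bounded arrivals and demands, finite expected values, and no discounting. No density, regularity condition, or penalty is required. For every such prior and almost every $\rho$, the gap under public inventory is $\frac12|R''(\rho)|\sigma^2(\rho)\ln T+o(\ln T)$. Here $R$ is the one-period revenue curve and $\sigma^2$ is the least variance of sales compatible with optimal revenue. For every $\rho$, we also determine the coefficient of $\sqrt T$ and show that concealing the inventory and past sales reduces the gap to $o(\sqrt T)$. Lastly, under a strict regularity condition and for almost every $\rho$, we prove that a penalty against overstated demand is worth either $\Theta(T)$ or $o(\ln T)$, and we give the exact criterion.

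## 1 Introduction

Providers of computing or rental capacity sell a fixed stock to customers who must be answered on arrival. The *Dynamic Stochastic Knapsack Problem* (DSKP) describes this situation. A central question about it is how much the seller loses by deciding before future demand is known.

Jung, Song, Lee, and Yoon (2024) studied the DSKP with strategic buyers whose value and quantity are both private. Their solution assumes a virtual valuation that is monotone in both coordinates, and it uses a penalty to deter overstated demand. These two assumptions turn revenue into virtual surplus. The authors then compare their policy numerically with a seller who sees all buyers in advance.

Without the two assumptions, neither side of this comparison is known. Even for one buyer, the optimal menu can contain arbitrarily many lotteries. For many buyers, general methods give a loss of order $\sqrt T$ over $T$ periods.

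We show that the difference between the two optima, which we call the *price of impatience*, can be determined without finding either optimal mechanism. Throughout, there is one resource with inventory $\rho T$ for a fixed $\rho$. Periods are i.i.d., arrivals and demands are bounded, expected values are finite, and revenue is not discounted. The contributions are as follows.

- For every prior and almost every $\rho$, the price of impatience with public inventory is
$$\tfrac12\,|R''(\rho)|\,\sigma^2(\rho)\ln T+o(\ln T).$$
Both factors come from a one-period problem (Theorem 4). The formula also covers the non-strategic DSKP.
- For every prior and every $\rho$, we determine the $\sqrt T$ term of the optimal revenue for public, concealed, and offline mechanisms. The last two terms coincide (Theorem 5). If optimal one-period revenue is compatible with a lottery over total sales, concealment leaves only an $O(1)$ loss, even with a continuum of types (Theorem 2).
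- Under a strict form of the regularity condition of Jung et al., and for almost every $\rho$, we determine when the penalty matters. It is worth $o(\ln T)$ if the market-clearing bundle price is non-decreasing in quantity, and $\Theta(T)$ otherwise (Theorem 6). The type distribution in their experiment belongs to the first case.

## 2 Related Works

### Dynamic Stochastic Knapsack Problem

Papastavrou, Rajagopalan, and Kleywegt (1996) analyzed the non-strategic problem. With finitely many types, the loss against hindsight is bounded (Arlotto and Gurvich 2019; Vera and Banerjee 2021). For suitable continuous distributions, logarithmic bounds hold (Lueker 1998; Arlotto and Xie 2020; see also Arlotto, Kuo, and Xie 2026). For selecting half of $T$ uniform values, Bray (2019) placed the coefficient of $\ln T$ between $1/16$ and $1/8$. Theorem 4 gives $1/8$. Gnedin and Seksenbayev (2021) found a sharp logarithmic term in the related problem of selecting an increasing subsequence.

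We borrow two policies from this literature. The re-solving martingale of Lemma 3 comes from Jasin and Kumar (2012) and Jasin (2014). The single late correction in Theorem 5 follows Reiman and Wang (2008). Balseiro, Besbes, and Pizarro (2024) relate the order of the loss to the smoothness of the deterministic relaxation. For smooth unit-demand pricing, Wang and Wang (2022) show that re-solving is within $O(1)$ of the best policy, which is logarithmically far from that relaxation. These works do not compare with an optimal multi-dimensional auction.

### Optimal Mechanism

Malakhov and Vohra (2009) extended Myerson (1981) to private capacities, assuming regularity and no overstatement. Devanur, Haghpanah, and Psomas (2020) allowed overstatement for a single buyer and showed that deterministic prices are optimal under a concavity condition. Without that condition, the optimal menu size is unbounded (Devanur et al. 2020).

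Our curve $R$ is an ex-ante relaxation as in Alaei (2014), whose rounding loses a fraction of order $k^{-1/2}$ with $k$ units. Our offline auction lets each half of a group set the terms for the other half. This idea comes from random sampling auctions (Goldberg, Hartline, and Wright 2001).

### Dynamic Mechanism

Dizdar, Gershkov, and Moldovanu (2011) considered all-or-nothing demands. They gave sufficient conditions under which private quantities cost the seller nothing, and they constructed asymptotically optimal prices. Jung et al. (2024) introduced the model used here. We are not aware of an earlier sharp expansion of the gap between dynamic and offline revenue for general two-dimensional priors.

## 3 Framework

In each period $t=1,\dots,T$, a random number $n^t\le N$ of buyers arrive and stay for that period only. The numbers $n^t$ are i.i.d. with positive mean. Independently of them, each buyer draws an i.i.d. type $(v,q)\in[0,\infty)\times[0,\bar q]$ from a prior with $\mathbb E[vq]<\infty$. A buyer who receives $a$ units and pays $p$ has utility $v\min\{q,a\}-p$. We write $\theta^t$ for the profile of period $t$.

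We choose units so that $N\bar q=1$. The initial inventory is $\rho T$, with $\rho\in(0,1)$ fixed. Constants in asymptotic notation may depend on the distributions, on $\rho$, and on fixed auxiliary parameters, but not on $T$.

**Definition 1 (Rule).** *A rule $x$ is a randomized map from one reported profile to allocations $0\le a_i\le\hat q_i$, payments $p_i\ge0$, and an amount to discard. Its consumption $c$, the total allocated or discarded, is at most 1. Under truthful reports, $z(x)$ and $\operatorname{Var}(x)$ are the mean and variance of $c$, and $\operatorname{Rev}(x)$ is the expected revenue. The rule is truthful if it is Bayesian incentive compatible and interim individually rational.*

There are two versions of the model. In the *penalty-free* version, every misreport is possible. In the *penalty* version, reports with $\hat q>q$ are excluded, which is the most a penalty against overstatement can achieve. Sections 3 and 4 apply to either version.

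**Definition 2 (Mechanisms).** *An offline mechanism collects the reports of all periods and draws outcomes whose total consumption is surely at most $\rho T$. For each $t$, the rule $x^t$ obtained by averaging over truthful reports in the other periods must be truthful.*

- *The mechanism is concealed if it also determines each outcome without using later reports.*
- *It is public if, in addition, the rule of each period is truthful conditional on the history.*

*The suprema of expected revenue are denoted by $\Pi^{\rm pub}_T\le\Pi^{\rm con}_T\le\Pi^{\rm off}_T$.*

In a concealed mechanism, buyers know the date but not the history. In a public mechanism, we may average the rule of period $t$ over histories with the same inventory. This preserves truthfulness and the joint law of inventory and outcome in each period. Hence $\Pi^{\rm pub}_T$ is also the optimum when randomized rules depend only on the date and a public inventory, which is the information structure of Jung et al.

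**Definition 3 (Revenue Curve and Variance).** *For $z\in[0,1]$, let*
$$R(z)=\sup\{\operatorname{Rev}(x):x\text{ truthful},\ z(x)=z\}.$$
*A sequence of truthful rules is optimizing at $z$ if $z(x_j)\to z$ and $\operatorname{Rev}(x_j)\to R(z)$. Let $\sigma^2(z)$ be the infimum of $\liminf_j\operatorname{Var}(x_j)$ over such sequences.*

Section 4 uses only four properties of truthful rules:

1. The null rule, which allocates and charges nothing, is truthful.
2. Mixtures of truthful rules are truthful.
3. Discarding does not affect truthfulness.
4. Their expected revenue is non-negative and uniformly bounded.

It follows that $R$ is finite, concave, and non-decreasing. In particular, it is continuous on $(0,1)$, and a diagonal argument shows that $\sigma^2$ is lower semicontinuous there.

Write $\sigma=\sigma(\rho)$ and define
$$\lambda=\frac{R'_-(\rho)+R'_+(\rho)}2,\qquad \kappa=\frac{R'_-(\rho)-R'_+(\rho)}2,\qquad G(b)=R(\rho)+\lambda b-R(\rho+b).$$
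The function $G$ is convex, $G(b)\ge\kappa|b|$, and $G(b)=\kappa|b|+o(|b|)$. The *deficit* of a rule is
$$d(x)=R(\rho)+\lambda(z(x)-\rho)-\operatorname{Rev}(x).$$
It is affine under mixing. Every truthful rule satisfies $d(x)\ge G(z(x)-\rho)\ge0$.

**Definition 4 (Generic Level).** *The level $\rho$ is generic if it is a Lebesgue point of $\sigma^2$ and $G(b)=hb^2/2+o(b^2)$ for some $h\ge0$. We then write $|R''(\rho)|=h$.*

Monotone functions are differentiable almost everywhere, and almost every point is a Lebesgue point of a bounded measurable function. Apply these facts to $R'_+$ and $\sigma^2$. They show that, for every prior, **almost every $\rho$ is generic**.

## 4 Optimal Revenue

We compare each optimum with $TR(\rho)$. The *loss* of a mechanism is $TR(\rho)$ minus its expected revenue. Statements marked with ♣ are proved in the Appendix.

**Lemma 1.**

*(a) The loss of any mechanism equals $\sum_t d(x^t)+\lambda\,\mathbb E[\text{unused inventory}]$. In particular, it is non-negative.*

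*(b) Any mechanism can be made to consume exactly $\rho T$ without changing its class or revenue.*

*Proof.* Part (a) follows by summing the definition of $d$. For (b), let $I$ be the original inventory with $r$ periods left, and let $c$ be the original consumption. Add a discard so that consumption becomes $\min\{I,r\}-\min\{I-c,r-1\}$. This number lies in $[c,1]$, and these numbers sum to $\rho T$. ∎

**Lemma 2 (♣).**

*(a) For $z\in(0,1)$ and $\delta>0$, some truthful rule has mean exactly $z$, revenue at least $R(z)-\delta$, and variance within $\delta$ of $\sigma^2(z)$.*

*(b) Suppose $G(b)>0$ for all $b\ne0$. For every $\varepsilon>0$, there is $\delta>0$ such that truthful rules with $d(x)\le\delta$ satisfy $\operatorname{Var}(x)\ge\sigma^2-\varepsilon$.*

*(c) Suppose $\rho$ is generic. For every $\varepsilon>0$, there is $\eta>0$ such that, for every $T$, there is a measurable family of truthful rules $(x_b)_{|b|\le\eta}$ with*
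$$z(x_b)=\rho+b,\qquad d(x_b)\le(h/2+\varepsilon)b^2+1/T,\qquad \operatorname{Var}(x_b)\le\sigma^2+\varepsilon.$$

### Public Inventory

Let $I_r$ denote the inventory when $r$ periods remain. Fix $0<\eta\le\frac12\min\{\rho,1-\rho\}$.

> **Algorithm 1: Re-solving**
>
> For $r=T,\dots,1$:
> 1. Compute $b_r=I_r/r-\rho$.
> 2. If $|b_r|>\eta$ or $r<1+1/\eta$, stay idle in all remaining periods and freeze $b_r$.
> 3. Otherwise, use a rule with mean consumption $\rho+b_r$.

**Lemma 3.** *Algorithm 1 is feasible. The sequence $b_T,b_{T-1},\dots$ is a mean-zero martingale bounded by $2\eta$. If the rules used have variance at most $\nu$, then $\mathbb E b_r^2\le\nu/(r-1)$ for $r\ge2$. The expected number of idle periods and the expected unused inventory are $O(1)$.*

*Proof.* In an active period, $I_r\ge r(\rho-\eta)\ge r\eta\ge1$, so the rule is feasible. Moreover,
$$b_{r-1}=b_r-\frac{c-\rho-b_r}{r-1}.$$
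The increment has conditional mean zero and absolute value at most $1/(r-1)\le\eta$. Summing variances gives $\mathbb Eb_r^2\le\nu\sum_{j\ge r}j^{-2}\le\nu/(r-1)$.

For $r\ge1+1/\eta$, the maximal Azuma inequality bounds the probability of at least $r$ idle periods by $2e^{-\eta^2(r-1)/2}$. This is summable. Finally, the unused inventory is at most $\rho+2\eta$ times the number of idle periods. ∎

**Theorem 1.** *If $\rho$ is generic, then $\Pi^{\rm pub}_T=TR(\rho)-\frac12h\sigma^2\ln T+o(\ln T)$.*

*Proof.* Run Algorithm 1 with the rules of Lemma 2(c). By Lemmas 1 and 3, its loss is at most
$$(h/2+\varepsilon)(\sigma^2+\varepsilon)\ln T+O(1).$$
This gives the upper bound on the loss, and it proves the theorem when $h\sigma^2=0$.

Suppose $h\sigma^2>0$. Consider any public mechanism within 1 of the optimum, so that its loss is $L=O(\ln T)$. By Lemma 1, we may assume that it consumes exactly $\rho T$. Conditional on the history with $r$ periods left, let its rule have mean $\rho+\beta_r$, variance $\nu_r$, and deficit $d_r$. Then $d_r\ge G(\beta_r)$ and $\sum_r\mathbb Ed_r=L$.

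Fix $0<h'<h$. Choose $\eta$ so that $G(b)\ge h'b^2/2$ for $|b|\le2\eta$, and define the convex function
$$\psi(b)=\begin{cases}h'b^2/2&|b|\le\eta,\\ h'\eta|b|-h'\eta^2/2&|b|>\eta.\end{cases}$$
For $|b|\ge2\eta$, convexity gives $G(b)\ge h'\eta|b|$. Thus $G\ge\psi$ on the whole domain of $G$.

Let $J_r=I_r-\rho r$ and $\Phi_r=r\psi(J_r/r)$. Let $B_r$ be the event $|J_r|+1\le\eta(r-1)$. For $r\ge2$, convexity gives
$$\Phi_r\le\psi(\beta_r)+(r-1)\,\psi\!\left(\frac{J_r-\beta_r}{r-1}\right).$$
The conditional mean of $J_{r-1}$ is $J_r-\beta_r$. By Jensen's inequality, the last term is at most the conditional mean of $\Phi_{r-1}$. On $B_r$, all arguments lie in the quadratic part of $\psi$, so the Jensen gap is exactly $h'\nu_r/(2(r-1))$. Therefore,
$$\mathbb E\Phi_r+\frac{h'\,\mathbb E[\nu_r\mathbf 1_{B_r}]}{2(r-1)}\le\mathbb Ed_r+\mathbb E\Phi_{r-1}.\tag{1}$$
Since $|J_1|\le1$, summing (1) gives $\mathbb E\Phi_r\le L+O(1)$ for every $r$, and
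$$L+O(1)\ge\frac{h'}2\sum_{r=2}^T\frac{\mathbb E[\nu_r\mathbf 1_{B_r}]}{r-1}.\tag{2}$$

Keep only the terms with $r\ge\ln^2T$. Outside $B_r$, we have $\Phi_r\ge rh'\eta^2/8$ for large $T$. Markov's inequality then gives $\mathbb P(B_r)=1-O(1/\ln T)$ uniformly over these $r$.

Take $\varepsilon<\sigma^2$. By Lemma 2(b), $\nu_r\ge\sigma^2-\varepsilon$ unless $d_r>\delta$. Also,
$$\sum_{r\ge\ln^2T}\frac{\mathbb P(d_r>\delta)}{r-1}\le\frac{L}{\delta(\ln^2T-1)}=o(1).$$
Hence (2) yields $L\ge\frac12h'(\sigma^2-\varepsilon)(1-o(1))\ln T$. Let $h'\uparrow h$ and $\varepsilon\downarrow0$. ∎

### Concealed and Offline Mechanisms

It remains to show that an offline auction avoids the logarithmic loss. It cannot simply choose the best allocation in hindsight, because that allocation need not be implementable. We distinguish two cases.

**Definition 5 (Lottery Level).** *The spread of a rule is $\mathbb E|c-c'|$, where $c$ and $c'$ are its consumptions in two independent draws for the same profile. The level $\rho$ is a lottery level if some optimizing sequence at $\rho$ has spread bounded away from zero.*

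At a lottery level, the seller can correlate the lottery with the concealed inventory while keeping the announced odds. The next lemma makes the odds exact.

**Lemma 4.** *Let $x^0$ be truthful, and let $x^+,x^-$ be rules whose equal mixture $\bar x$ is truthful. Suppose a feasible policy selects one of $x^0,x^+,x^-$ or the null rule before seeing $\theta^t$. Let $\pi^0_t,\pi^+_t,\pi^-_t$ be the unconditional selection probabilities. Then some concealed mechanism earns*
$$\sum_t\Big[\pi^0_t\operatorname{Rev}(x^0)+2\min\{\pi_t^+,\pi_t^-\}\operatorname{Rev}(\bar x)\Big].$$
*If $x^+$ and $x^-$ are both truthful, the mechanism is public.*

*Proof.* Simulate the policy. When it selects the more frequent of $x^+$ and $x^-$, use an independent coin to replace that rule by the null rule, so that the two frequencies become equal. Update the simulation as if no replacement had occurred. Actual consumption can only decrease. The rule of each period is now a mixture of $x^0$, $\bar x$, and the null rule. If $x^\pm$ are truthful, so is the rule conditional on any history. ∎

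**Theorem 2.** *If $\rho$ is a lottery level, then $\Pi^{\rm con}_T=TR(\rho)-O(1)$.*

*Proof.* Take an optimizing sequence as in Definition 5. Make its means exactly $\rho$ by mixing in, with vanishing probability, a rule that sells nothing and consumes 0 or 1. For some fixed $s>0$ and every $T$, this gives a truthful rule $\bar x$ with mean $\rho$, deficit at most $1/T$, and spread $2u\ge s$.

Draw two independent outcomes of $\bar x$ for the reported profile. Let $x^+$ use the one with larger consumption and $x^-$ the other. Their equal mixture is $\bar x$, and their means are $\rho\pm u$.

Run Algorithm 1 with $\eta\le s/4$, selecting $x^\pm$ with probability $(1\pm b_r/u)/2$. Since $\mathbb Eb_r=0$ and $|b_r|\le u$, in each period
$$|\pi^+-\pi^-|=\frac{|\mathbb E[b_r;\text{ idle}]|}{u}\le\mathbb P(\text{idle}).$$
Thus $2\min\{\pi^+,\pi^-\}\ge1-2\,\mathbb P(\text{idle})$. Lemmas 3 and 4 give revenue at least $(T-O(1))\operatorname{Rev}(\bar x)=TR(\rho)-O(1)$. ∎

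If $\rho$ is not a lottery level, all nearly optimal rules consume nearly the same amount at a given profile. The seller can then predict the consumption of a group before choosing its rule. This allows two groups to cancel each other's fluctuations.

> **Algorithm 2: Offline cross-correction** (parameters $\varepsilon,\xi,r_0$)
>
> While $r\ge r_0$ periods are unprocessed, with inventory $I=\rho r+J$:
> 1. Set $m=\lfloor(1-\varepsilon)r/2\rfloor$. Split the next $2m$ periods into halves $H_1,H_2$.
> 2. For each of these periods, draw a hypothetical consumption $c_t^0$ from $x_0$ at the reported profile. Put $D_j=\sum_{t\in H_j}(c^0_t-\rho)$.
> 3. For $j=1,2$, leave $H_j$ idle if $|D_{3-j}|>\xi r$. Otherwise, set $b_j=(J/2-D_{3-j})/m$ and draw fresh planned outcomes from $x_{b_j}$, with consumptions $c_t$.
> 4. Execute a planned outcome unless the earlier planned consumption in its own half exceeds $I/2-1$.
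> 5. Put $W_j=\sum_{t\in H_j}(c_t-c_t^0-b_j)$. Call the batch *good* if $|D_1|,|D_2|,|W_1|,|W_2|\le\xi r$. If it is not good, stop selling.

**Theorem 3.** *If $\rho$ is generic, then $\Pi^{\rm off}_T=TR(\rho)-o(\ln T)$.*

*Proof.* By Theorem 2, we may assume that $\rho$ is not a lottery level. Use the rules $x_b$ of Lemma 2(c), with $d(x_b)\le(h/2+1)b^2+1/T$. Fix $\varepsilon\in(0,1/8)$.

Let $c$ and $c^0$ be independent draws from $x_b$ and $x_0$ at the same profile. The equal mixture of these rules has spread at least $\frac12\mathbb E|c-c^0|$. As $b\to0$ and $T\to\infty$, these mixtures are optimizing, so their spread tends to zero. Hence there is $\eta\le\frac12\min\{\rho,1-\rho\}$ such that, for all large $T$,
$$\mathbb E(c-c^0)^2\le\varepsilon/2\qquad\text{for all }|b|\le\eta.\tag{3}$$
Run Algorithm 2 with $\xi=\varepsilon\eta/8$ and a large constant $r_0$. Then $m\ge r/3$, and the next value $r'=r-2m$ lies in $[\varepsilon r,2\varepsilon r]$.

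**Step 1: The mechanism is feasible and truthful.** Each half consumes at most $I/2$. Consider $t\in H_j$. Its rule, and whether that rule is executed, depend only on earlier batches, the hypothetical draws of the other half, and earlier periods of $H_j$. None of these depends on $\theta^t$. So $x^t$ is a mixture of truthful rules.

**Step 2: Good batches cancel their fluctuations.** The planned consumption of $H_j$ is
$$m\rho+J/2+D_j-D_{3-j}+W_j.$$
In a good batch, this is at most $m\rho+J/2+3\xi r\le I/2-1$, provided $r_0$ is large. All planned outcomes are therefore executed, and the next surplus is
$$J'=-W_1-W_2.$$
Initially $J=0$, and after a good batch $|J'|\le2\xi r'/\varepsilon$. Thus $|b_j|\le6\xi/\varepsilon\le\eta$ whenever $b_j$ is defined, so the required rules exist.

Condition on the earlier batches and on $D_{3-j}$. When $W_j$ is defined, it is a sum of $m$ independent, bounded, mean-zero terms. By (3), its second moment is at most $m\varepsilon/2$. Consequently,
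$$\mathbb E[(J')^2;\text{ good}]\le2m\varepsilon\le r'.\tag{4}$$
By Hoeffding's inequality, a batch fails to be good with probability at most $8e^{-\gamma r}$, for a constant $\gamma>0$.

**Step 3: Each batch costs a constant independent of $\varepsilon$.** Given the earlier batches, $D_{3-j}$ has mean zero and variance at most $m$. Together with (4), this gives
$$m\,\mathbb E[b_j^2;\ b_j\text{ is defined}]\le\frac{r/4+m}{m}\le2.$$
The active periods of a batch thus have total expected deficit at most $2h+4+2m/T$.

A bad batch causes at most $r$ idle periods and leaves at most $r$ units unused. Summed over batches, the expected cost of these events is $O(1)$. The periods left when $r<r_0$ also cost $O(1)$.

There are at most $1+\ln T/\ln(1/(2\varepsilon))$ batches. By Lemma 1, the loss is at most
$$\frac{2h+4}{\ln(1/(2\varepsilon))}\ln T+O(1).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

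Theorems 1 and 3 give the main result.

**Theorem 4 (Price of Impatience).** *In the model of Section 3, with or without the penalty, for every prior and every generic $\rho$, and hence for almost every $\rho$,*
$$\lim_{T\to\infty}\frac{\Pi^{\rm off}_T-\Pi^{\rm pub}_T}{\ln T}=\frac12\,|R''(\rho)|\,\sigma^2(\rho).$$

### Arbitrary Inventory Levels

The exceptional levels include the kinks of $R$, where the loss can have order $\sqrt T$. Its coefficient is determined by a one-period problem in which supply is high or low and the buyers are not told which.

**Definition 6 (Concealed Kink).** *For $0\le u\le\min\{\rho,1-\rho\}$, consider pairs of rules with $z(x^\pm)=\rho\pm u$ whose equal mixture $\bar x$ is truthful. Let $\Gamma(u)$ be the infimum of $d(\bar x)$ over these pairs, and let $\tilde\kappa=\lim_{u\downarrow0}\Gamma(u)/u$.*

Mixing pairs shows that $\Gamma$ is convex. It is non-negative and $\Gamma(0)=0$, so the limit exists and $\Gamma(u)\ge\tilde\kappa u$. Taking both rules to be truthful gives $\Gamma(u)\le(G(u)+G(-u))/2$. Hence $\tilde\kappa\le\kappa$.

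**Theorem 5 (♣).** *In the model of Section 3, for every prior and every $\rho\in(0,1)$,*
$$\begin{aligned}\Pi^{\rm pub}_T&=TR(\rho)-\kappa\,\sigma\sqrt{2T/\pi}+o(\sqrt T),\\ \Pi^{\rm con}_T&=TR(\rho)-\tilde\kappa\,\sigma\sqrt{2T/\pi}+o(\sqrt T),\\ \Pi^{\rm off}_T&=\Pi^{\rm con}_T+o(\sqrt T).\end{aligned}$$

Thus any gap of order $\sqrt T$ between public and offline revenue is due to disclosure. A seller who conceals the history recovers it without making any buyer wait.

## 5 Value of the Penalty Scheme

We now compare the two versions of the model. Let $\phi(v,q)=v-\frac{1-F(v\mid q)}{f(v\mid q)}$ be the virtual valuation.

**Assumption 1 (Strict Regularity).** *The demand has a positive density on $(0,\bar q)$. Given $q$, the value has a positive density on $(0,\bar v)$, where $\bar v\le\infty$. The function $\phi$ is continuous, strictly increasing in $v$, and non-decreasing in $q$. For every $q$ and $\mu\in[0,\bar v)$, the equation $\phi(v,q)=\mu$ has a solution $w_\mu(q)\in(0,\bar v)$.*

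The expected demand $y(\mu)=\mathbb E[n^t]\,\mathbb E[q\,\mathbf 1\{\phi\ge\mu\}]$ is continuous and decreases strictly to zero. Set $\mu=0$ if $y(0)\le\rho$, and otherwise choose $\mu$ with $y(\mu)=\rho$. The *market-clearing bundle price* is
$$P(q)=q\,w_\mu(q).$$

**Theorem 6 (♣).** *Under Assumption 1, the following holds for almost every $\rho$.*

*(a) If $P$ is non-decreasing, the penalty increases $\Pi^{\rm pub}_T$ by $o(\ln T)$.*

*(b) Otherwise, the penalty increases $\Pi^{\rm pub}_T$ by $\Theta(T)$.*

## 6 Examples

The products $h\sigma^2$ and $\kappa\sigma$ do not depend on the unit of quantity, so we drop the normalization $N\bar q=1$.

**The type distribution of Jung et al.** Let $q$ be uniform on $(0,2)$, and let $v$ be exponential with rate $q$. Then $\phi=v-1/q$ and $P(q)=1+\mu q$. This two-part tariff is truthful without a penalty.

Let the bounded number of arrivals have mean $\bar n$ and variance $s^2$, and put $m_k=\mathbb E[q^ke^{-1-\mu q}]$. For $\rho<\bar n/e$, identity (7) in the Appendix gives
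$$\rho=\bar nm_1,\qquad R'(\rho)=\mu,\qquad h=\frac1{\bar nm_2},\qquad\sigma^2=\bar nm_2+(s^2-\bar n)m_1^2.$$
All these levels are generic. With or without the penalty, the price of impatience is
$$\frac12\left(1+\frac{(s^2-\bar n)m_1^2}{\bar nm_2}\right)\ln T+o(\ln T).$$

**Non-strategic buyers.** Call a rule truthful if every buyer pays the full value of the allocation. The four properties in Section 3 hold, and $\Pi^{\rm off}_T$ is the hindsight optimum. With one unit-demand buyer per period and values uniform on $[0,1]$, we have $R(z)=z-z^2/2$ and $\sigma^2(z)=z(1-z)$. The optimal regret is therefore $\frac12\rho(1-\rho)\ln T+o(\ln T)$ for every $\rho\in(0,1)$.

**A gain of order $\sqrt T$ from concealment.** One buyer arrives per period, with type $(2,1)$, $(1,2)$, or $(3,2)$, each equally likely. Offer these types, respectively:

- one unit at price 2;
- two units with probability $1/4$, at price $1/2$;
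- two units at price 5.

This menu is truthful without a penalty. It earns $5/2$ and consumes $7/6$ on average.

For any truthful rule, let $y_1,y_2,y_3$ be the expected allocations of the three types. The third type can imitate either other type, so its utility is at least $\max\{y_1,2y_2\}$. Hence
$$3\operatorname{Rev}\le2y_1+y_2+3y_3-\max\{y_1,2y_2\}\le\tfrac{15}2-|y_1-1|-|y_2-\tfrac12|-|y_3-2|.\tag{5}$$
For the second inequality, bound the maximum below by $y_1$ if $y_2\le1/2$, and by $2y_2$ otherwise.

At $\rho=7/6$, inequality (5) shows that the menu is optimal, $\kappa\ge1/2$, and $\sigma>0$. This is a lottery level. The gap to the offline optimum is therefore $\Theta(\sqrt T)$ with public inventory and $O(1)$ with concealment.

**A gain on an interval of levels.** Replace half of this population by buyers with $q=1/4$ and $v$ uniform on $[0,8]$. For $\mu\in(0,1)$, add a quarter unit to the menu at unit price $4+\mu/2$. Neither group gains from the other's options. By (5) and Myerson's formula, this menu maximizes $\operatorname{Rev}(x)-\mu z(x)$.

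Its consumption is $\rho=7/12+(8-\mu)/128$. Throughout this interval, $h=128$, $\sigma>0$, and $\rho$ is a lottery level. For almost every such $\rho$, the gap is $\Theta(\ln T)$ with public inventory and $O(1)$ with concealment.

## 7 Conclusion

For one resource and undiscounted i.i.d. periods with bounded demand, we determined the logarithmic coefficient of the price of impatience at almost every inventory level. We also determined the square-root coefficient at every level. Neither result needs regularity or a penalty. Under strict regularity, at almost every level, the penalty has first-order value exactly when some larger bundle would cost less than a smaller one.

These results are asymptotic, and they take the one-period problem as an input. At a generic level that is not a lottery level, we only bound the concealed loss between $0$ and $(\frac12h\sigma^2+o(1))\ln T$. Its exact behavior remains open, as do the extensions to discounting and to several resources.

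## Appendix

### Proof of Lemma 2

(a) By a diagonal argument, some optimizing sequence at $z$ has variance tending to $\sigma^2(z)$. Make its means exactly $z$ by mixing in a rule that sells nothing and consumes 0 or 1. The mixing probability tends to zero, so the limits of revenue and variance are unchanged.

(b) Suppose $d(x_j)\to0$ for truthful rules $x_j$. Then $G(z(x_j)-\rho)\to0$. Since $G$ is convex and vanishes only at zero, $z(x_j)\to\rho$. It follows that $\operatorname{Rev}(x_j)\to R(\rho)$. The sequence is optimizing, so $\liminf_j\operatorname{Var}(x_j)\ge\sigma^2$.

(c) Fix a small $\alpha>0$ and consider the intervals $\pm\big((1+\alpha)^{-j-1},(1+\alpha)^{-j}\big)$. The length of each is a fixed fraction of its distance from zero. Since $\rho$ is a Lebesgue point, for all large $j$ each interval contains a point $b'$ with $\sigma^2(\rho+b')\le\sigma^2+\alpha$.

Choose one such point in each interval, together with $b'=0$. At these countably many points, take the rules of part (a) with $\delta=\min\{\alpha,1/T\}$.

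Every small $b\ne0$ lies between two consecutive chosen points, both of absolute value at most $(1+\alpha)^2|b|$. Let $x_b$ be the mixture of their rules with mean $\rho+b$. This family is measurable. For $|b|$ below a threshold independent of $T$,
$$d(x_b)\le(h/2+\alpha)(1+\alpha)^4b^2+1/T,$$
$$\operatorname{Var}(x_b)\le\mathbb E(c-\rho)^2\le\sigma^2+2\alpha+(1+\alpha)^4b^2.$$
Take $\alpha$ and then $\eta$ small enough. ∎

### Proof of Theorem 5

By Lemma 2(a), choose a truthful rule $x^0$ with mean $\rho$, deficit at most $1/T$, and variance within $1/T$ of $\sigma^2$. Let $D_k$ be the sum of $k$ independent copies of its centered consumption. The central limit theorem for bounded triangular arrays, together with uniform integrability, gives
$$\mathbb E|D_k|=\sigma\sqrt{2T/\pi}+o(\sqrt T)\qquad\text{whenever }k/T\to1.\tag{6}$$
If $\sigma=0$, this follows directly from the Cauchy–Schwarz inequality.

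**Step 1: Upper bounds on the public and concealed losses.** Put $m=\lfloor T^{3/4}\rfloor$ and $u=T^{-1/5}$. Choose $x^\pm$ with means $\rho\pm u$ and a truthful equal mixture $\bar x$. In the concealed case, we can take $d(\bar x)\le(\tilde\kappa+o(1))u$. In the public case, we can take both rules truthful and $d(\bar x)\le(\kappa+o(1))u$.

First ignore the inventory constraint. Use $x^0$ for $T-m$ periods, and let $J=-D_{T-m}$ be the resulting surplus. If $|J|\le mu$, then in each remaining period independently use $x^{\operatorname{sign}J}$ with probability $|J|/(mu)$. In all other cases use $x^0$.

By Hoeffding's inequality, $\mathbb P(|J|>mu)$ decays faster than every power of $T$. Since $\mathbb EJ=0$,
$$\sum_t(\pi_t^++\pi^-_t)\le\frac{\mathbb E|J|}u,\qquad\sum_t|\pi^+_t-\pi^-_t|=o(1).$$
Let $S$ be the total consumption. Given $J$ with $|J|\le mu$, it has mean $\rho T$ and variance at most $m$. Hence $\mathbb E|S-\rho T|=O(\sqrt m)$.

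Now cancel every period in which the preceding consumption exceeds $\rho T-1$. This makes the policy feasible. Cancellation is decided before the period begins, and each unconstrained period has conditional mean consumption at least $\rho/2$ for large $T$. Therefore,
$$\tfrac\rho2\,\mathbb E[\text{number of cancelled periods}]\le\mathbb E(S-\rho T+1)^+=O(\sqrt m).$$
Lemma 4 gives a mechanism of the required class with loss at most $\mathbb E|J|\,d(\bar x)/u+O(\sqrt m)$. Apply (6).

**Step 2: Lower bound on the offline loss.** Take an offline mechanism with loss $L$ that consumes exactly $\rho T$. Its average rule $\hat x=\frac1T\sum_tx^t$ is truthful, with mean $\rho$ and deficit $L/T$.

For each period, draw a hypothetical consumption $c^0_t$ from $x^0$ at $\theta^t$, using fresh randomness. Since $\sum_tc_t=\rho T$,
$$u:=\frac1{2T}\sum_t\mathbb E|c_t-c^0_t|\ge\frac{\mathbb E|D_T|}{2T}.$$
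For a single profile, draw independent outcomes from $\hat x$ and $x^0$. Let $x^+$ use the one with larger consumption and $x^-$ the other. Their means are $\rho\pm u$, and their equal mixture is the truthful rule $(\hat x+x^0)/2$. Thus
$$\tilde\kappa u\le\Gamma(u)\le\frac{L+1}{2T},$$
which gives $L\ge\tilde\kappa\,\mathbb E|D_T|-1$. Together with (6) and Step 1, this proves the concealed and offline statements.

**Step 3: Lower bound on the public loss.** We may assume $\kappa\sigma>0$. Take a public mechanism within 1 of the optimum that consumes exactly $\rho T$. Its loss is $L=O(\sqrt T)$ by Step 1.

Let $\rho+\beta_t$ and $\nu_t$ be the conditional mean and variance of $c_t$ given the history. The martingale $M_t=\sum_{k\le t}(c_k-\rho-\beta_k)$ ends at $M_T=-\sum_t\beta_t$. Hence
$$L\ge\kappa\sum_t\mathbb E|\beta_t|\ge\kappa\,\mathbb E|M_T|.$$

Fix $\varepsilon\in(0,\sigma^2)$ and put $\nu=\sigma^2-\varepsilon$. By Lemma 2(b), the expected number of periods with $\nu_t<\nu$ is $O(\sqrt T)$.

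Let $K(y,s)=\mathbb E|y+\sqrt sZ|$, where $Z$ is standard normal. For $s\ge\varepsilon$, its derivatives of each positive order are bounded, and $K_s=K_{yy}/2\ge0$. Put $s_t=\varepsilon+\nu(1-t/T)$. By Taylor's formula, the conditional expected increment of $K(M_t/\sqrt T,s_t)$ is
$$K_{yy}\!\left(\frac{M_{t-1}}{\sqrt T},s_{t-1}\right)\frac{\nu_t-\nu}{2T}+O(T^{-3/2}).$$
The expected sum of these increments is at least $-O(T^{-1/2})$. Therefore,
$$\frac{\mathbb E|M_T|}{\sqrt T}+\sqrt\varepsilon\ \ge\ \mathbb EK\!\left(\frac{M_T}{\sqrt T},\varepsilon\right)\ \ge\ K(0,\sigma^2)-o(1)=\sigma\sqrt{2/\pi}-o(1).$$
Let $\varepsilon\downarrow0$. ∎

### Proof of Theorem 6

Write $R_{\rm pen}$ and $R_{\rm free}$ for the two revenue curves. Let $x^*$ sell $q$ units at price $P(q)$ to every buyer with $v\ge w_\mu(q)$. If $\mu=0$, add discards to make its mean consumption $\rho$. Denote its allocations by $a^*_i$.

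Consider a truthful rule $x$ in either version, with interim allocations $A_i$ and utilities $U_i$. Allocations never exceed reported demand, so utility is linear in $v$ when $q$ is reported truthfully. The envelope argument of Myerson (1981) gives
$$U_i(v,q)=U_i(0,q)+\int_0^vA_i(s,q)\,ds.$$
Changing the order of integration yields $\operatorname{Rev}(x)=\mathbb E\sum_i[\phi_ia_i-U_i(0,q_i)]$. Put $V=\mathbb E\sum_i(\phi_i-\mu)a_i^*$. Rearranging gives
$$V+\mu z(x)-\operatorname{Rev}(x)=\mathbb E\sum_i\Big[|\phi_i-\mu|\,|a_i-a^*_i|+U_i(0,q_i)\Big]+\mu\,\mathbb E[\text{discard}].\tag{7}$$
Every term on the right is non-negative, and every term vanishes for $x^*$.

Since $w_\mu$ is non-increasing, understating demand cannot lower the unit price. So $x^*$ is truthful in the penalty version, and $R_{\rm pen}(\rho)=V+\mu\rho$.

Now take any sequence of truthful rules, in either version, with means tending to $\rho$ and revenues tending to $R_{\rm pen}(\rho)$. Since $\phi_i\ne\mu$ almost surely, (7) implies
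$$\mathbb E\sum_i|a_i-a_i^*|\to0,\qquad\mathbb E\sum_iU_i(0,q_i)\to0,\qquad\mu\,\mathbb E[\text{discard}]\to0.\tag{8}$$

(a) Exclude the levels that are non-generic in either version, and the isolated points of $\{z:R_{\rm free}(z)=R_{\rm pen}(z)\}$. These form a null set.

Under $x^*$, a report $\hat q>q$ gives utility at most $(vq-P(\hat q))^+$. If $P$ is non-decreasing, this does not exceed the truthful utility. Thus $R_{\rm free}(\rho)=R_{\rm pen}(\rho)$. The two curves also agree along a sequence of other levels tending to $\rho$, so their coefficients $h$ agree.

If $\mu=0$, then $R_{\rm pen}$ is constant to the right of $\rho$, and $h=0$. If $\mu>0$, then (8) shows that $\sigma^2=\operatorname{Var}(x^*)$ in both versions. In either case, Theorem 1 gives the same expansion for both versions.

(b) Suppose $P$ is not non-decreasing but $R_{\rm free}(\rho)=R_{\rm pen}(\rho)$. Take a penalty-free optimizing sequence and consider the first buyer. By (8) and the envelope formula, we can pass to a subsequence such that, for almost every type with $v>w_\mu(q)$,
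$$A_1(v,q)\to q,\qquad U_1(v,q)\to vq-P(q).$$
The interim payment of such a type tends to $P(q)$.

Since $P$ is continuous, we can choose two of these types, $(v,q)$ and $(v',q')$, with $q<q'$ and $P(q)>P(q')$. The report $(v',q')$ receives an allocation that tends to $q'$ in probability. By making this report, type $(v,q)$ obtains utility tending to $vq-P(q')>vq-P(q)$. This contradicts incentive compatibility.

Hence $R_{\rm free}(\rho)<R_{\rm pen}(\rho)$. By Theorem 5, the penalty increases the optimal public revenue by $T\big(R_{\rm pen}(\rho)-R_{\rm free}(\rho)\big)+O(\sqrt T)$. ∎
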